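# Improper Posteriors, Boundary Models and Gibbs Sampling for Log-Concave Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler needs only proper full conditional distributions, so it can be run on an improper posterior. We determine what it then computes for generalized linear mixed models. We take a flat prior on the fixed effects and conjugate priors on the variance components, including improper power priors for independent random effects. The likelihood is assumed log-concave with regular tails, as in the usual binomial, Poisson and normal models, and coefficients are updated one at a time in a fixed order. Almost surely, every limit point of the empirical distribution of the output is a mixture of finitely many explicit proper posteriors. These belong to the models obtained by sending some variance components to zero or infinity and discarding separated observations. Nothing is assumed about the rank of the design or the speed at which the chain drifts. When there are no unknown variance components there is exactly one such posterior, and the fitted values converge to it in distribution. In that case their convergence under $N(0,\tau^2I)$ priors is also uniform as $\tau\to\infty$.

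KEY WORDS AND PHRASES: Embedded posterior; Entropy production; Null Markov chain; Separation; Vague prior; Variance components.

## 1 Introduction

The posterior of a generalized linear model (GLM) or mixed model (GLMM) can be improper for three familiar reasons. The design may lack full rank. The data may be separated (Albert and Anderson, 1984). A variance component may carry infinite mass near zero or infinity (Natarajan and McCulloch, 1995; Hobert and Casella, 1996). In each case the Gibbs sampler may be well defined and much of its output may look stable. One would like to know what that output estimates.

Gelfand and Sahu (1999) proposed that it can estimate a proper posterior *embedded* in the improper one. They constructed this posterior when the joint density factors, and proved that the sampler recovers it for Gaussian linear models satisfying a condition on the design. Other justifications rest on a function of the chain being itself a positive recurrent Markov chain (Liu and Wu, 1999; Meng and van Dyk, 1999; Hobert, 2001). Such an argument covers rank deficiency under a flat prior. For the other two sources of impropriety there is in general no factorization and no such subchain, and the iterates may escape geometrically fast.

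We treat the three sources together, for log-concave likelihoods with regular tails, conjugate priors, and one-at-a-time updating in a fixed order. To a model with $K$ variance components we attach at most $3^K$ proper posteriors. Theorem 1 shows that the long-run output is always a mixture of these. The theorem does not give the weights, and an example shows that they need not converge.

When $K=0$ the answer is complete. By Theorem 2, for every design and every data set for which the sampler is defined, the fitted values converge in distribution to one canonical embedded posterior. Moreover, under $N(0,\tau^2I)$ priors, the run length needed for a given accuracy in the law of the fitted values stays bounded as $\tau\to\infty$. Gelfand and Sahu advised a middle ground between precise and nearly improper priors. For the fitted values of these models, convergence does not break down at the improper end.

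The proof follows the sampler to infinity, where its limiting updates may fail to be the conditionals of any one distribution. An entropy identity shows that any such failure makes the negative log likelihood decrease at a positive rate. Since that function is bounded below, the failure cannot persist.

Section 2 constructs the embedded posteriors. Section 3 proves the ergodic theorem and relates it to earlier work. Section 4 takes up convergence in distribution and vague priors. Section 5 gives examples that mark the limits of the results, and Section 6 is a summary.

## 2 Embedded Posteriors at the Boundary

### 2.1 The Model and the Sampler

Let $\beta\in\mathbb R^p$ collect all fixed and random effects, and let $\lambda_1,\dots,\lambda_K$, $K\ge0$, be the unknown precisions. The possibly improper posterior is
$$
\pi(\beta,\lambda)\propto e^{-U(\beta)}\prod_{k=1}^K\lambda_k^{c_k-1}e^{-\lambda_kQ_k(\beta)},\tag{1}
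$$
where
$$
U(\beta)=\sum_{j=1}^n u_j(x_j^T\beta),\qquad Q_k(\beta)=b_k+\tfrac12|D_k\beta-d_k|^2 .
$$
We use the following assumptions.

**(A1)** Each $u_j$ is convex, nonconstant and twice continuously differentiable on $\mathbb R$, with $\inf u_j=0$ and $u_j''\le C(1+|u_j'|)$. At each of the ends $\pm\infty$, either $u_j$ has a linear asymptote or $u_j''$ is bounded away from zero near that end.

**(A2)** Each $c_k>0$. Either $b_k>0$, or $Q_k=\frac12\sum_{i\in I_k}\beta_i^2$ with $D_k$ selecting the coordinates in $I_k$. In the second case we call block $k$ *collapsible*. The sets $I_k$ are nonempty and disjoint.

**(A3)** The full conditional distribution of each $\beta_i$ is proper.

After subtraction of constants, (A1) holds for all responses in binomial models with logit, probit or complementary log-log link. It also holds for Poisson, negative binomial and gamma models with log link and known dispersion, and for normal models. Gaussian priors with known precision enter as additional quadratic terms $u_j$.

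Blocks with $b_k>0$ cover gamma priors on the precision of independent, hierarchically centered or pairwise difference effects. They also cover an unknown normal error precision when the residual sum of squares is positive. A collapsible block corresponds to independent normal effects with the prior $\lambda^{a-1}$, so that $c_k=a+|I_k|/2$.

One *sweep* draws each $\lambda_k$ from the gamma distribution with shape $c_k$ and rate $Q_k(\beta)$, and then draws $\beta_1,\dots,\beta_p$ in turn. The state after $t$ sweeps is $(\beta^{(t)},\lambda^{(t)})$. The start is any $\beta^{(0)}$ with all $Q_k(\beta^{(0)})>0$.

Under (A1), $u_j'(-\infty)\le0\le u_j'(+\infty)$, and at most one of these limits is zero. An end with zero slope is called *flat*, and $u_j$ tends to zero there. For a Bernoulli success, for instance, $+\infty$ is flat. Sublevel sets of $u_j$ can be unbounded only toward a flat end. Hence, for some finite $M'(M,r)$,
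$$
U(\beta)\le M,\ |h|\le r\quad\Longrightarrow\quad U(\beta+h)\le M'(M,r).\tag{2}
$$
The same holds for any partial sum of $U$.

### 2.2 Boundary Models

Consider first a logistic regression $\beta_1+\beta_2x$ with ten trials at each of $x=1,2,3$, and with $0$, $4$ and $10$ successes. Under a flat prior the full conditionals are proper. The posterior is not, since the likelihood increases along $(-2,1)$. Far out in that direction the outer fitted probabilities are $0$ and $1$. What remains of the likelihood gives the middle probability a Beta$(4,6)$ distribution. This will turn out to be the limit of the sampler.

In general, a *status* $\sigma$ declares each block to be *retained*, *released* ($\lambda_k=0$) or, if it is collapsible, *deleted* ($\lambda_k=\infty$). Given a status, let
$$
\mathcal L=\{v: v_i=0\text{ for }i\in I_k,\ k\text{ deleted}\}.
$$
Let $\mathcal C$ be the cone of those $v\in\mathcal L$ for which $D_kv=0$ for all retained $k$, and each $x_j^Tv$ either vanishes or points toward a flat end of $u_j$. Observation $j$ is *separated* if $x_j^Tv\ne0$ for some $v\in\mathcal C$. Let $F$ be the set of the other observations, and put
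$$
\mathcal N=\{v\in\mathcal L: x_j^Tv=0\ (j\in F),\ D_kv=0\ (k\text{ retained})\}.
$$
The *boundary model* has parameters $\beta\in\mathcal L/\mathcal N$ and the retained $\lambda_k$, and posterior density proportional to
$$
\exp\Big\{-\sum_{j\in F}u_j(x_j^T\beta)\Big\}\prod_{k\text{ retained}}\lambda_k^{c_k-1}e^{-\lambda_kQ_k(\beta)}.\tag{3}
$$
On a space of dimension zero, Lebesgue measure means a unit mass. We call $\sigma$ *admissible* if (3) is integrable and no released $D_k$ vanishes on $\mathcal N$.

For $K=0$ and a discrete exponential family with canonical link, (3) is the likelihood of the limiting conditional model of Barndorff-Nielsen (1978) and Geyer (2009). The next lemma is standard in that setting.

**Lemma 1** *The span of $\mathcal C$ is $\mathcal N$. If $K=0$, then $\sum_{j\in F}u_j(x_j^T\beta)$ has compact sublevel sets on $\mathbb R^p/\mathcal N$, and (3) is integrable.*

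**Proof:** Adding vectors of $\mathcal C$ gives $v^*\in\mathcal C$ with $x_j^Tv^*\neq0$ for all $j\notin F$. Clearly $\mathcal C\subset\mathcal N$. If $v\in\mathcal N$, then $v+Mv^*\in\mathcal C$ for large $M$, which proves the first claim.

Now let $K=0$, and suppose that the sum is bounded along a ray with direction $v$. Then each term is bounded along it, so again $v+Mv^*\in\mathcal C$ for large $M$, and $v\in\mathcal N$. A finite convex function that is unbounded above on every ray has compact sublevel sets and grows at least linearly. □

To compare these posteriors with the output we put them on one space. Let $A$ be a matrix whose first $n$ rows are the $x_j^T$. Its remaining, *auxiliary*, rows are the rows of the $D_k$, the unit vectors $e_i^T$, and any finite number of other linear functions of interest. We let the first $n$ coordinates of $z=A\beta$ range over $[-\infty,\infty]$, and the others over the one-point compactification $\mathbb R\cup\{\infty\}$. Let $\mathcal Z$ be the closure of the range of $A$. It is compact, and $U$ and the $Q_k$ extend continuously to it with values in $[0,\infty]$.

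For admissible $\sigma$, define a probability $\nu_\sigma$ on $\mathcal Z\times[0,\infty]^K$ as follows. The retained precisions, and the rows of $A$ that vanish on $\mathcal N$, have the joint law given by (3). Separated observations sit at their flat ends, and all other rows equal $\infty$. Released and deleted precisions equal $0$ and $\infty$ respectively. When $K=0$ there is exactly one such law, which we write as $\nu$.

## 3 Gibbs Sampling with an Improper Posterior

### 3.1 The Ergodic Theorem

**Theorem 1** *Assume (A1)–(A3). With probability one, every weak limit point of the empirical distributions of $(A\beta^{(t)},\lambda^{(t)})$ on $\mathcal Z\times[0,\infty]^K$ is a mixture of the laws $\nu_\sigma$ with $\sigma$ admissible.*

Note that the statuses can be told apart from the precisions alone. Suppose that, along a run, the empirical distribution of each $\log\lambda_k$ stays tight, escapes to $-\infty$, or escapes to $+\infty$. Then the corresponding status is admissible, and the ergodic average of every continuous function converges to its expectation under $\nu_\sigma$.

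Note also that a collapsible block with $a\ge0$ is never retained in an admissible status. Integrating out $\lambda_k$ leaves $|\beta_{I_k}|^{-2c_k}$, which is not integrable at the origin.

We now set up the proof. For use in Section 4, when $K=0$ we allow an additional prior factor $\exp(-\epsilon|\beta|^2/2)$. We require (A3) only when $\epsilon=0$. In Theorem 1, $\epsilon=0$.

Within one sweep, let $\beta^0$ be the starting point and $\beta^i$ the state after updating coordinate $i$. Put $H=U+\sum_k\lambda_kQ_k$, without the $\epsilon$ term. Let $G_i$ and $R_i$ be the amounts by which $H(\beta^{i-1})$ and $H(\beta^i)$ exceed $\inf_sH(\beta^{i-1}+se_i)$. With $\Delta=U(\beta^p)-U(\beta^0)$, telescoping gives
$$
\Delta+\sum_iG_i+\sum_k\lambda_kQ_k(\beta^p)=W,\qquad W:=\sum_iR_i+\sum_k\lambda_kQ_k(\beta^0).\tag{4}
$$

If $f$ is convex with minimum $f(0)=0$, then $f(s/2)\le f(s)/2$. So a draw $S$ from a density proportional to $e^{-f}$ satisfies
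$$
E\,e^{\{f(S)-\min f\}/2}\le2.\tag{5}
$$
Each $\lambda_kQ_k(\beta^0)$ is a standard gamma variable. Therefore, when $\epsilon=0$, we have $Ee^{W/2}\le2^{p+\sum c_k}$ from every starting point.

### 3.2 A Single Update at Infinity

Call $z\in\mathcal Z$ *regular* if each infinite $z_j$ with $j\le n$ lies at an end where $u_j$ has a linear asymptote. For such $z$, let $J$ index the finite coordinates and let $A_J$ consist of the corresponding rows. Put
$$
U_J(z)=\sum_{j\in J,\,j\le n}u_j(z_j),\qquad \ell=\sum_{j\notin J,\,j\le n}u_j'(z_j)\,x_j .
$$
Write $a_i=Ae_i$. Adding $sa_i$ to $z$ leaves its infinite coordinates unchanged.

**Lemma 2** *Suppose that $A\beta_m\to z$ with $z$ regular, that $\lambda_m\to\lambda\in[0,\infty]^K$ with each $\lambda_{mk}Q_k(\beta_m)$ bounded, and that $\epsilon_m\to0$ and $\epsilon_m\beta_m\to0$. Let $i$ satisfy $D_ke_i=0$ whenever $\lambda_k=\infty$, and suppose that*
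$$
f(s)=U_J(z+sa_i)+\ell_is+\sum_{k:\,0<\lambda_k<\infty}\lambda_kQ_k(z+sa_i)
$$
*is bounded below. Let $S_m$ be the step taken when coordinate $i$ of $\beta_m$ is updated.*

*(i) If $f(s)\to\infty$ as $|s|\to\infty$, then $S_m$ converges in total variation to $S$ with density proportional to $e^{-f}$. Jointly, the new point converges in law to $z+Sa_i$, and the change in $U$ to $U_J(z+Sa_i)-U_J(z)+\ell_iS$.*

*(ii) Otherwise $f$ is monotone. The new point converges in probability to the limit of $z+sa_i$ as $s$ tends to infinity in a direction in which $f$ is nonincreasing. If also $A_Je_i=0$, then $\ell_i=0$ and the change in $U$ tends to zero in probability.*

**Proof:** The density of $S_m$ is proportional to $e^{-f_m}$ with $f_m$ convex. After adding constants, $f_m\to f$ pointwise. A block with $\lambda_k=0$ contributes nothing to this limit, because $\sqrt{\lambda_{mk}}\,|D_k\beta_m-d_k|$ is bounded. By convexity, $f_m$ and $f_m'$ converge locally uniformly.

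In case (i), convexity gives a common exponential bound on $e^{-f_m}$ for large $m$, and dominated convergence applies.

In case (ii), say that $f$ is nonincreasing, so that $f'\le0$ and $f'(s)\to0$ as $s\to\infty$. If the density of $S_m$ has maximum at least $h$, then $|f_m'|\ge h/e$ at all distances greater than $e/h$ from the mode. But $|f'|$ is arbitrarily small on arbitrarily long intervals. Hence the maximum $h_m$ of the density tends to zero. Every row of $A$ with a nonzero $i$th entry is therefore infinite in the limit after the update.

It remains to find the signs. Let $j\le n$ with $x_{ji}\ne0$, and fix a bounded interval across which $u_j'$ increases. Let $T_m$ be the set of steps that put the $j$th predictor in that interval. Then $f_m'$ increases by at least some fixed $c>0$ across $T_m$.

If $T_m\to+\infty$, then $f_m'\ge c/2$ to the right of $T_m$ for large $m$. Otherwise $T_m$ stays to the left of a fixed point, and $f_m'\le-c/2$ to the left of $T_m$ for large $m$. In either case the side named has probability at most $2h_m/c$. So the predictor goes to the stated end.

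Finally, if $A_Je_i=0$, then $f$ is affine with slope $\ell_i$, so $\ell_i=0$. Each predictor that moves is far out at the same end before and after the update. By the asymptotes, the change in $U$ is $\ell_iS_m+o_P(1)=o_P(1)$. □

### 3.3 Asymptotically Stationary Sweeps

Both theorems rest on the following result.

**Proposition 1** *Consider a sequence of sweeps, indexed by $m$, each started from a random $\beta^0$. Suppose that*

*(a) $\sup_mEW^2<\infty$, $\epsilon_m\to0$, and $\epsilon_m\beta^i\to0$ in probability for each $i$;*

*(b) $Eg(A\beta^p)-Eg(A\beta^0)\to0$ for every continuous $g$ on $\mathcal Z$;*

*(c) $\liminf_mE\max(\Delta,-M)\ge0$ for every $M>0$.*

*Then every limit point of the laws of $(A\beta^p,\lambda)$ is a mixture of the $\nu_\sigma$ with $\sigma$ admissible.*

**Proof:** *Step 1: passage to a limit.* Since $\Delta\le W$, condition (c) gives $\limsup E\min(\Delta^-,M)\le\sup EW$ for every $M$. Thus $\Delta$ is tight, and by (4) so are the $G_i$.

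Pass to a subsequence along which all the variables of the sweep converge jointly in law. Here $\Delta$, $G_i$, $R_i$, $\lambda_kQ_k(\beta^0)$ and $\epsilon_m\beta^i$ have finite limits, while the other variables are taken in compactified spaces. By Skorokhod's theorem we may suppose that the convergence is almost sure. Write $z^i$ for the limit of $A\beta^i$. By (a), (c) and uniform integrability, the limiting $\Delta$ is integrable and
$$
E\Delta\ge0.\tag{6}
$$

We have $\lambda_k=\gamma_k/Q_k(z^0)$ in the limit, where the $\gamma_k$ are gamma variables independent of $z^0$. Give block $k$ the status deleted, released or retained according as $Q_k(z^0)$ is zero, infinite or neither. Call coordinate $i$ *free* if $e_i\in\mathcal L$.

*Step 2: the points $z^i$ are regular.* Fix a convergent realization, and let $\Gamma=1+\max_j|u_j'(x_j^T\beta^0)|$.

We first record a consequence of (A1). Suppose that the Bregman divergence $u_j(\eta)-u_j(\eta^*)-u_j'(\eta^*)(\eta-\eta^*)$ is at most $L$. Let $d=|u_j'(\eta)-u_j'(\eta^*)|$, and let $g$ be either of the two absolute slopes. Between the two points $u_j''\le C(1+g+d)$. The divergence is thus at least $d^2/\{2C(1+g+d)\}$, and so
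$$
d\le C_L(1+g)^{1/2}.\tag{7}
$$

Let $\beta^*$ minimize $H$ on the line of the $i$th update. If there is no minimizer, take $\beta^*$ beyond both $\beta^{i-1}$ and $\beta^i$ in the descending direction, with $|\partial_iH(\beta^*)|\le1$. In both cases the Bregman divergences of $H$ from $\beta^*$ to $\beta^{i-1}$ and $\beta^i$ are at most $G_i$ and $R_i$. These are bounded in $m$, and they bound the divergence of every term of $H$.

By (7) and induction on $i$, two facts hold at all the points $\beta^i$ and $\beta^*$. Each slope $u_j'$ is within $O(\Gamma^{1/2})$ of its value at $\beta^0$, and
$$
\sqrt{\lambda_k}\,|D_k\beta-d_k|=O(1).\tag{8}
$$
For free $i$, every block with $D_ke_i\neq0$ has bounded $\lambda_k$. Hence $\partial_iU(\beta^*)=O(1)$, and therefore $\partial_iU(\beta^0)=O(\Gamma^{1/2})$.

Suppose that $\Gamma\to\infty$ along a subsequence. We may assume that $u_j'(x_j^T\beta^0)/\Gamma\to g_j$, with the $g_j$ not all zero. Then $\sum_jg_jx_{ji}=0$ for every free $i$. The other coordinates of $\beta^0$ tend to zero, so $\sum_jg_jx_j^T\beta^0\to0$. However, $g_j\ne0$ forces $g_jx_j^T\beta^0\to+\infty$, a contradiction. So all slopes are bounded, and every $z^i$ is regular.

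*Step 3: the limiting sweep.* By (8), the update of a coordinate that is not free changes neither $z$ nor $U$ in the limit. For a free coordinate, Lemma 2 applies along almost every realization, with $f$ bounded below because $G_i$ is bounded. By dominated convergence, the lemma gives the conditional law of $z^i$ given the past.

Thus infinite coordinates keep their values and deleted blocks remain zero. By (b), $z^0$ and $z^p$ have the same law. It follows that, almost surely, no further coordinate becomes infinite and no further block becomes zero. So $z^0$ and $z^p$ share the set $J$, the values outside $J$, and the status.

Condition on one of the finitely many such configurations that has positive probability. The vectors $\xi^i=z^i_J$ lie in $\mathcal V=A_J\mathcal L$, and $\xi^0$ and $\xi^p$ still have the same law. From now on $\lambda$ lists only the retained precisions, and
$$
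H_J(\xi,\lambda)=U_J(\xi)+\sum_{k\text{ retained}}\lambda_kQ_k(\xi).
$$

Call a free coordinate *active* if $\alpha_i=A_Je_i\ne0$. Case (ii) of Lemma 2 would shrink $J$ at an active coordinate, so case (i) holds there. That is, $\xi^i=\xi^{i-1}+S_i\alpha_i$, where $S_i$ has density proportional to $\exp\{-H_J(\xi^{i-1}+s\alpha_i,\lambda)-\ell_is\}$. The other free coordinates have $\ell_i=0$ and change neither $\xi$ nor $U$. Hence
$$
\Delta=U_J(\xi^p)-U_J(\xi^0)+\sum_{i\text{ active}}\ell_iS_i .\tag{9}
$$

*Step 4: the entropy identity.* The active $\alpha_i$ span $\mathcal V$. So $\xi^p$, and therefore $\xi^0$, has a density $q$ on $\mathcal V$. Let $\rho_i$ be the density of $(\xi^i,\lambda)$. With sums and products over retained blocks,
$$
\rho_0(\xi,\lambda)\propto e^{\chi(\xi)}\prod_k\lambda_k^{c_k-1}e^{-\lambda_kQ_k(\xi)},\qquad \chi=\log q+\sum_kc_k\log Q_k .
$$
For active $i$, the form of the update shows that
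$$
\rho_i(\xi+s\alpha_i,\lambda)\exp\{H_J(\xi+s\alpha_i,\lambda)+\ell_is\}\quad\text{is free of }s.\tag{10}
$$
Define
$$
\Xi=\sum_{i\text{ active}}\log\frac{\rho_{i-1}}{\rho_i}(\xi^{i-1},\lambda)+\log\frac{\rho_p}{\rho_0}(\xi^p,\lambda).
$$
Each term has an integrable negative part, and its mean is a Kullback–Leibler divergence. Use (10) to replace $\rho_i(\xi^{i-1},\lambda)$ by $\rho_i(\xi^i,\lambda)$. The sum then telescopes, and (9) gives
$$
\Xi=\chi(\xi^0)-\chi(\xi^p)-\Delta.\tag{11}
$$

In particular, $\chi(\xi^0)-\chi(\xi^p)$ has an integrable negative part. Its mean is zero. Indeed, the mean is zero when $\chi$ is truncated at $\pm M$, and the positive and negative parts of the truncated difference increase to those of the original.

Thus $E\Delta=-E\Xi\le0$ in every configuration. By (6), equality holds in each. All the divergences vanish, so $\rho_i=\rho_0$ almost everywhere.

Put $\psi=e^{\chi+U_J}$. By (10), $\psi(\xi+s\alpha_i)=e^{-\ell_is}\psi(\xi)$ almost everywhere for active $i$. The same is trivially true for the other free $i$. Composing these relations, for every $v\in\mathcal L$,
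$$
\psi(\xi+A_Jv)=e^{-\ell^Tv}\psi(\xi)\quad\text{for almost all }\xi.\tag{12}
$$

*Step 5: identification.* Take $z$ in the configuration and $\beta_m$ with $A\beta_m\to z$. Subtracting a bounded sequence gives $v_m\in\mathcal L$ such that $A_Jv_m=0$, while the other coordinates of $Av_m$ tend to those of $z$. By (12),
$$
0=\ell^Tv_m=\sum_{j\notin J,\,j\le n}u_j'(z_j)\,x_j^Tv_m .
$$
Every term with a nonzero slope tends to $+\infty$. So all these ends are flat and $\ell=0$. Then $\psi$ is constant by (12), and $\rho_0\propto e^{-H_J}\prod\lambda_k^{c_k-1}$.

For large $m$ we now have $v_m\in\mathcal C$, and no row outside $J$ vanishes at $v_m$. Conversely, for any $v\in\mathcal C$, the integrable function $\rho_0$ is nondecreasing in the direction $A_Jv$. This forces $A_Jv=0$.

By Lemma 1, $J$ consists exactly of the rows vanishing on $\mathcal N$. Hence the observations in $J$ are those of $F$, and $\mathcal V$ is a copy of $\mathcal L/\mathcal N$. Each released block has a row outside $J$. The status is therefore admissible, and the conditional law of the limit is $\nu_\sigma$. □

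**Proof of Theorem 1:** Let $\Delta_t=U(\beta^{(t)})-U(\beta^{(t-1)})$. Consider the variables $g(A\beta^{(t)},\lambda^{(t)})$, for $g$ in a countable dense set of continuous functions, and $\max(\Delta_t,-M)$, for positive integers $M$. By (4) and (5), each sequence has bounded second moments. The strong law for martingales shows that, almost surely, each of their averages differs by $o(1)$ from the average of the conditional expectations given $\beta^{(t-1)}$.

Fix such a realization. Consider a fresh sweep whose starting point is uniform on $\beta^{(0)},\dots,\beta^{(m-1)}$. The laws of its output have the same limit points as the empirical distributions. Condition (a) holds by (5), and (b) holds by telescoping. Condition (c) holds because $U\ge0$, so that
$$
\frac1m\sum_{t=1}^m\max(\Delta_t,-M)\ge-\frac{U(\beta^{(0)})}m .
$$
Proposition 1 now gives the result. □

We close this section with some related work. The use of entropy production to identify stationary laws as Gibbs measures goes back to Holley (1971), and $\Xi$ is an action functional of the kind studied by Lebowitz and Spohn (1999). Liu *et al.* (2024) use a finite initial relative entropy to show that slowly mixing chains are locally stationary. Here the relative entropy is unbounded below, and the bound $U\ge0$ takes its place.

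Lavine (2003) bounds the limiting marginals of non-ergodic chains, and Lindqvist and Taraldsen (2018) revisit the embedded posterior in a two-parameter normal example. Convergence results for mixed model samplers, such as those of Román and Hobert (2012) and Wang and Roy (2018), concern proper posteriors. A deterministic relative of the case $K=0$ is the convergence of coordinate descent for logistic loss without a finite minimizer (Collins, Schapire and Singer, 2002).

## 4 Convergence in Distribution and Vague Priors

### 4.1 Theoretical Results

Now let $K=0$, and write $\delta=(x_j^T\beta)_{j\in F}$ for the linear predictors of the observations that are not separated. Give $\beta$ the prior $N(0,\tau^2I)$, and denote the posterior by $\pi_\tau$. The value $\tau=\infty$ stands for the flat prior and is allowed when (A3) holds.

**Theorem 2** *Let $K=0$, assume (A1), and fix any starting point.*

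*(a) Suppose that $\tau=\infty$. Then the empirical distribution of $A\beta^{(t)}$ converges weakly to $\nu$ almost surely. If no observation is separated, $\delta^{(t)}$ is a geometrically ergodic Markov chain.*

*(b) As $t\to\infty$ and $\tau\to\infty$ in any manner, including $\tau\equiv\infty$, the law of $A\beta^{(t)}$ converges weakly to $\nu$. The law of $\delta^{(t)}$ converges in total variation.*

*(c) For every $\tau_0>0$ and every continuous $g$ on $\mathcal Z$,*
$$
\lim_{t\to\infty}\ \sup_{\tau_0\le\tau<\infty}\Big|Eg(A\beta^{(t)})-\int g(A\beta)\,\pi_\tau(d\beta)\Big|=0 .
$$
*The total variation distance between the law of $\delta^{(t)}$ and its posterior also tends to zero uniformly in $\tau\geq\tau_0$.*

Note that in a binomial model every continuous function of the fitted probabilities is such a $g$. Note also that $\nu$ does not depend on the order of the updates. A linear function outside the span of $\{x_j:j\in F\}$ diverges in absolute value, in probability, in the limit (b).

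We first need a drift inequality. Put $\epsilon=\tau^{-2}$ and $H_\epsilon=U+\epsilon|\beta|^2/2$.

**Lemma 3** *There are $N\geq1$, $\kappa>0$, $\theta\in(0,1/4]$, $\gamma<1$ and $C$ with the following property. If $\epsilon\le\kappa$ and $\epsilon H_\epsilon(\beta)\le\kappa$, then the chain started at $\beta$ satisfies*
$$
Ee^{\theta U(\beta^{(N)})}\le\gamma e^{\theta U(\beta)}+C,\qquad Ee^{\theta U(\beta^{(t)})}\le Ce^{\theta U(\beta)}\quad(t\le N).
$$

**Proof:** We begin by showing that, for some $c>0$,
$$
|\partial_iU(\beta)|\le c\quad\Longrightarrow\quad U(\beta)-\inf_sU(\beta+se_i)\le1.\tag{13}
$$
If not, take counterexamples with $\partial_iU(\beta_m)\to0$ and $A\beta_m\to z$. Suppose that some $z_j$ with $x_{ji}\ne0$ is at an end where $u_j''$ is bounded away from zero. Then $s\mapsto U(\beta_m+se_i)$ is uniformly strongly convex on $[-1,1]$, and the excess tends to zero. Otherwise, bound each $u_j$ with $x_{ji}\neq0$ below by its tangent or asymptote at $z_j$. The sum of these bounds is constant along the line, and its error at $\beta_m$ tends to zero. Again the excess tends to zero, which proves (13).

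Let $R_i^\epsilon$ be defined like $R_i$, but with $H_\epsilon$ in place of $H$. It obeys (5). We claim that
$$
\epsilon H_\epsilon(\beta^i)\le c^2/8\quad\Longrightarrow\quad R_i\le1+2R_i^\epsilon.\tag{14}
$$
To see this, move from $\beta^i$ along the line so as to decrease $U$, stopping when $|\partial_iU|\le c$. On the way, $\epsilon|\beta|\le(2\epsilon H_\epsilon)^{1/2}\le c/2$, so $H_\epsilon$ decreases at least half as fast as $U$. Now apply (13).

Let $\kappa_N=e^{-N}c^2/16$, and suppose that $\epsilon$ and $\epsilon H_\epsilon(\beta)$ are at most $\kappa_N$. Run $N$ sweeps, write $U_t=U(\beta^{(t)})$, and let $T$ be the sum of all $Np$ variables $R^\epsilon_i$. Then $Ee^{T/2}\le2^{Np}$, and $H_\epsilon\le H_\epsilon(\beta)+T$ throughout.

If $\epsilon T\le c^2/16$, then (14) applies to every update. Otherwise $T>e^N$, and $U\le2T$ throughout. It follows that $EW^2$ is bounded for each sweep, uniformly in $N$, and that
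$$
U_t-U_r\le B:=Np+2T\qquad(0\le r\le t\le N).\tag{15}
$$

Let $Y=\max(U_N-U_0,-N^2)$. We claim that, for some $N$, $EY\le-1$ for all such $(\epsilon,\beta)$ with $U(\beta)\ge N^3$.

Otherwise, take a counterexample for each $N$. Since $Y\le B$ and $EB=O(N)$, we get $P(Y=-N^2)=O(1/N)$. Then (15) shows that $\min_{t\le N}U_t\to\infty$ in probability.

Choose one of the $N$ sweeps uniformly at random. Condition (a) of Proposition 1 holds by the bounds above, and (b) holds by telescoping. Condition (c) holds because $\sum_t\max(\Delta_t,-M)\ge Y$ when $N\ge M$. So the law of the output tends to $\nu$, under which $U$ is finite. This contradiction proves the claim.

Fix this $N$ and put $\kappa=\kappa_N$. By (15), $Ee^{|Y|/4}$ is bounded. Hence $Ee^{\theta Y}\le1-\theta+C\theta^2<1$ for small $\theta$, whenever $U(\beta)\ge N^3$. The remaining cases follow directly from (15). □

### 4.2 Proof of Theorem 2

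*Part (a).* The first statement follows from Theorem 1 and Lemma 1. Without separation, $\delta^{(t)}$ is a Markov chain that leaves its embedded posterior invariant, and $U$ has compact sublevel sets in $\delta$. The transition density of $\beta$ is positive and continuous. So the chain $\delta^{(t)}$ is irreducible and aperiodic, and compact sets are small.

For such a chain, the drift in Lemma 3 implies a total variation bound $Ce^{\theta U(\beta^{(0)})}r^t$ with $r<1$ (Meyn and Tweedie, 1993, Theorem 15.0.1, applied to every $N$th iterate).

*Part (b), Step 1: tightness.* Let $\epsilon\le\min(\kappa,1)$. Restrict the first sweep to the event that $H_\epsilon\le M$ at all of its states. By (5), this event has probability close to one for large $M$, uniformly in $\epsilon$. On it, each update has a bounded density, by (2) and the fact that $H_\epsilon\ge0$.

The restricted law of $\beta^{(1)}$ is therefore at most $Le^{-H_\epsilon}d\beta$, with $L$ free of $\epsilon$. By invariance, this bound holds at all later times. For $\epsilon>0$ and any $\kappa'>0$,
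$$
\int_{\epsilon H_\epsilon>\kappa'}e^{\theta H_\epsilon}e^{-H_\epsilon}\,d\beta\le e^{-\kappa'/(4\epsilon)}(4\pi/\epsilon)^{p/2},\tag{16}
$$
which tends to zero with $\epsilon$.

Where Lemma 3 does not apply, use instead $Ee^{\theta U(\beta^{(t)})}\le2^{Np}e^{\theta H_\epsilon(\beta)}$ for $t\le N$, together with (16). This shows that the restricted expectation of $e^{\theta U(\beta^{(t)})}$ is bounded in $t$ and $\epsilon$. Hence $U(\beta^{(t)})$ is tight, uniformly in $t$ and $\epsilon$. By (16), also $\epsilon H_\epsilon(\beta^{(t)})\to0$ in probability as $\epsilon\to0$, uniformly in $t$.

*Step 2: a limit indexed by all integers.* Let $t_m\to\infty$ and $\epsilon_m\to0$. Along a subsequence, the law of $A\beta^{(t_m+k)}$ converges to some $\mu_k$ for every integer $k$. By Step 1,
$$
\omega(M):=\sup_k\mu_k(U>M)\to0\qquad(M\to\infty).
$$

If $U(z)<\infty$, all infinite predictors are at flat ends. So $z$ is regular, $\ell=0$, and the function $f$ of Lemma 2 is nonnegative. The limiting updates keep $U$ finite. Thus $\mu_{k+1}$ is obtained from $\mu_k$ by these updates, under which the set $J$ of finite coordinates can only shrink.

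Let $J_0$ be the set of rows vanishing on $\mathcal N$. The vectors $v_m$ in Step 5 of Proposition 1 eventually lie in $\mathcal C$ when $U(z)<\infty$. So every such $z$ has $J\supset J_0$. We show that only $J=J_0$ occurs.

Suppose not, and let $J\ne J_0$ be maximal among the sets charged by some $\mu_k$. No mass enters $J$ from another set. If case (ii) of Lemma 2 held for some $i$ with $\alpha_i=A_Je_i\ne0$, all mass would leave $J$ in each sweep, and $J$ would never be charged. Hence the mass of $J$ is constant in $k$.

Restrict the $\mu_k$ to $J$ and normalize them, rescaling $\omega$ accordingly. They evolve on $\mathcal V=A_J\mathbb R^p$ by Gibbs updates along the nonzero $\alpha_i$ for the measure $\pi_J=e^{-U_J}d\xi$. Since $J\neq J_0$, Lemma 1 gives $v\in\mathcal C$ with $w=A_Jv\ne0$. The function $U_J$ is nonincreasing along $w$.

*Step 3: bounded densities.* Fix $\eta>0$. We claim that there is an $L$ such that each $\mu_k$ dominates a measure of mass at least $1-\eta$ whose density with respect to $\pi_J$ is at most $L$.

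Restrict the sweep from $\mu_{k-1}$ to the event that $U_J\le M$ throughout, with $M$ large. By (2), each step then has a bounded conditional density. Select those $i$ for which $\alpha_i$ is not in the span of $\alpha_{i+1},\dots,\alpha_p$. The selected vectors form a basis of $\mathcal V$. The coordinate of $\xi$ along a selected $\alpha_i$ is not changed by later updates, and it has a bounded density given the past. So $\xi^p$ has a bounded Lebesgue density supported in $\{U_J\le M\}$. This proves the claim.

*Step 4: spreading along $w$.* Let $g_0$ be such a density under $\mu_{-n}$, and let $g_k$ be its image after $k$ sweeps. Then $g_k\le L$ and $g_k\pi_J\le\mu_{k-n}$.

Update $i$ acts on $L^2(\pi_J)$ as the orthogonal projection onto functions constant along $\alpha_i$. Since $\|g_0\|^2\le L$, some $k<n$ has $\|g_k\|^2-\|g_{k+1}\|^2\le L/n$. By Pythagoras' theorem, for each $i$, the function $g=g_k$ lies within $(pL/n)^{1/2}$ of a function constant along $\alpha_i$.

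On sublevel sets of $U_J$, the measure $\pi_J$ is comparable to Lebesgue measure. Write a shift $h$ as a sum of multiples of the $\alpha_i$ and apply (2) to the partial sums. This gives
$$
\int_{U_J\le M}|g(\xi+h)-g(\xi)|^2\,\pi_J(d\xi)\le\frac{C(M,r)}n\qquad(h\in\Omega_r),\tag{17}
$$
where $\Omega_r$ is the unit ball of $\mathcal V$ plus the segment $[0,r]w$.

If $U_J(\xi)\le M$, then $U_J\le M'$ on $\xi+\Omega_r$, with $M'$ free of $r$. Since $\int g\,d\pi_J\le1$, the Lebesgue average of $g$ over $\xi+\Omega_r$ is at most $e^{M'}/|\Omega_r|$. Comparing $g$ with this average by (17), we obtain
$$
\|g_n\|^2\le\|g\|^2\le L\,\omega(M)+\frac{e^{M'}}{|\Omega_r|}+\Big\{\frac{L\,C(M,r)}n\Big\}^{1/2}.
$$
Let $n$, then $r$, then $M$ tend to infinity. It follows that $\|g_n\|\to0$.

But $\mu_0$ exceeds $g_n\pi_J$ by a mass of at most $\eta$. So $\mu_0$ gives every compact subset of $\mathcal V$ mass at most $\eta$, which is impossible for $\eta<1$. Hence only $J_0$ occurs.

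*Step 5: conclusion.* On $J_0$ the limiting sweep is the sampler for the observations in $F$ alone, with the coordinates that they do not involve omitted. By Lemma 1 this model has proper conditionals and no separation. By the bound in part (a), it converges to $\nu$ uniformly on sublevel sets of $U$. The $\mu_{-n}$ are tight, so $\mu_0=\nu$. This proves weak convergence.

For total variation, apply weak convergence at time $t_m-1$, and suppose by Skorokhod's theorem that the states converge almost surely. In the final sweep, coordinates with $A_{J_0}e_i=0$ change neither $\delta$ nor the limit point. By Lemma 2(i), the steps of the other coordinates converge jointly in total variation. The resulting increment of $\delta$ has a limiting density, and translation is continuous in $L^1$. So the conditional law of $\delta^{(t_m)}$ converges in total variation. Averaging completes part (b).

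*Part (c).* For finite $\tau$, the law of $\beta^{(t)}$ tends to $\pi_\tau$ in total variation, since the transition density is positive (Tierney, 1994). The distance is nonincreasing in $t$, and it is continuous in $\tau$ by Scheffé's lemma. By Dini's theorem the convergence is uniform on each interval $[\tau_0,\tau_1]$.

Letting $t$ grow quickly in (b) shows that the laws of $A\beta$ and $\delta$ under $\pi_\tau$ converge to those under $\nu$, in the same senses. So for large $\tau$ and $t$, both the output and the posterior are close to $\nu$. □

## 5 Examples

**The weights need not converge.** Take one Bernoulli success with logit $\beta$, where $\beta\sim N(0,1/\lambda)$ and $\lambda$ has prior $1/\lambda$. The admissible statuses are deleted and released, with fitted probabilities $1/2$ and $1$.

The values of the likelihood at $\beta$ and $-\beta$ sum to one. Hence, given $\lambda$, the variable $|\beta|$ is half-normal with scale $\lambda^{-1/2}$. It follows that
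$$
\log|\beta^{(t+1)}|=\log|\beta^{(t)}|+\log|Z_t/Z_t'|,
$$
with independent standard normal $Z_t$ and $Z_t'$. This is a symmetric random walk. By the arcsine law and the Hewitt–Savage zero-one law, the fraction of time spent near each boundary model almost surely fails to converge. So Theorem 1 must be stated in terms of limit points and mixtures.

**Predictions at new design points are not covered.** Take two logistic successes with predictors $2\beta_2-\beta_1$ and $2\beta_1-\beta_2$, and a flat prior. By Theorem 2 both predictors tend to $+\infty$, and hence so does $\beta_1$. After $\beta_2$ is updated, $\beta_2/\beta_1$ is asymptotically uniform on $(1/2,2)$.

The expected success probability for the new predictor $\beta_2-\beta_1$ therefore tends to $2/3$. With the order of updates reversed it tends to $1/3$, while every $\pi_\tau$ gives $1/2$ by symmetry. This is why the auxiliary rows of $A$ have an unsigned point at infinity.

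**Factorization is not enough.** Let $y\sim N(\beta_1+\beta_2,1)$ with $y=0$ observed, and take the prior $e^{\beta_2}$. The posterior factors in $\delta=\beta_1+\beta_2$ and $\beta_2$. The embedded posterior of $\delta$, in the sense of Gelfand and Sahu, is $N(0,1)$. Yet the sweeps produce independent $N(1,1)$ draws of $\delta$. The prior contributes the term $u(\eta)=-\eta$, which violates (A1) only by being unbounded below.

**Linearity of the predictor matters.** Let $y\sim N_2(\alpha\beta,I)$, with a flat prior on $\alpha\in\mathbb R$ and $\beta\in\mathbb R^2$, and put $\delta=\alpha\beta$. Updating $\beta$ draws $\delta$ from $N_2(y,I)$. Updating $\alpha$ then redraws $\delta$ along its own line through the origin. In polar coordinates one finds that the outputs are independent, with density proportional to
$$
e^{-|y-\delta|^2/2}\;|\delta|^{-1}\;E\big|Z+y^T\delta/|\delta|\big|,\qquad Z\sim N(0,1).
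$$
The last factor is constant in $\delta$ for $y=0$ and nonconstant for $y\ne0$. So no prior on $\delta$ has these laws as its posteriors, although the output mixes perfectly.

## 6 Summary

For log-concave GLMM's satisfying (A1)–(A3), the long-run output of the one-at-a-time Gibbs sampler has a Bayesian meaning whether or not the posterior is proper. It is a mixture of the proper posteriors of explicit boundary models, and the behavior of the precisions shows which of them is being sampled. Without unknown variance components the limit is unique. It is also the limit of the posteriors under increasingly vague normal priors, and the fitted values converge uniformly over those priors.

We have not determined the weights of the mixture when several statuses are admissible, nor a rate of convergence under separation. The examples show that stable output alone is no guarantee. With an unbounded prior, a bilinear predictor, or a prediction outside the span of the unseparated observations, the sampler can settle on an answer that depends on the order of its updates.
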